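# The Value of Stationarity in Window Censored Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semi-Markov process with \(k\) states is seen through many independent windows of length \(T\). If it is stationary, the sojourn under way when a window opens carries information about the kernel. We ask by what factor this can lower the nonparametric asymptotic variance bound for a smooth functional of the kernel on \([0,x]\), where \(x<T\). The sojourn laws are absolutely continuous with finite means, and the embedded chain is irreducible without self-transitions. For alternating renewal processes the supremum of the factor is 2. For \(k\ge3\) and functionals that concern a single state, it is exactly \(1+(k-1)T/(T-x)\). For functionals of several states, the factor is bounded on a given transition diagram if and only if the diagram has no two disjoint cycles. The main tool is a sharp inequality of Poincaré type for Markov chains without self-transitions.

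**Keywords:** Semi-Markov process; stationarity; window censoring; information bound; product-limit estimator; Poincaré inequality.

**Running headline:** The Value of Stationarity in SMPs

## 1 Introduction

Let \(\{W(t),t\ge0\}\) record the condition of a system that moves among the states \(\mathcal K=\{1,\dots,k\}\) as a semi-Markov process (SMP). Many independent copies of the system are each watched for a time \(T\), beginning in the middle of a sojourn. The analyst may assume that the systems are in equilibrium and use everything that was seen. Alternatively, the analyst may assume nothing about the past and use only the sojourns that begin inside a window. The second analysis is simpler and safer. Our interest is in how much precision it can lose.

Both analyses have a long history. Gill (1980) studied product-limit estimators for censored Markov renewal processes. Trevezas, Hamdaoui and Votsi (2026) treat reliability functionals of discrete-time trajectories that start at a jump. Greenwood and Wefelmeyer (1996) considered efficiency for one long trajectory, where the start is negligible. For stationary renewal processes, the full nonparametric likelihood was studied by Vardi (1982) and by Soon and Woodroofe (1996). Efficient estimators in two neighboring stationary models are given by van der Laan (1996) and by Asgharian and Wolfson (2005). Gill and Keiding (2010) compare the two analyses for renewal processes. They note that the product-limit estimator is inefficient, but do not bound the loss.

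The closest work is that of Alvarez (2005, 2006). The first paper sets up the stationary window likelihood for a general SMP and estimates the sojourn laws nonparametrically. The second finds that, for two-state Markov chains, disregarding stationarity can be very costly. We know of no result that says how large this cost can be in the nonparametric model, even for two states.

We measure it by the *gain*: the variance bound without stationarity divided by the variance bound with it. Consider smooth functionals of the kernel on \([0,x]\), with \(0<x<T\), and put \(\rho:=T/(T-x)\). Over the kernels of Section 2.1, the supremum of the gain is as follows.

| | \(k=2\) | \(k=3\) | \(k\ge4\) |
|---|---|---|---|
| functionals of one state | \(2\) | \(1+2\rho\) | \(1+(k-1)\rho\) |
| all functionals | \(2\) | \(1+2\rho\) | \(\infty\) |

The finite entries require no mixing rate and no lower bound on any transition probability. The infinite entry is caused by two disjoint cycles in the transition diagram, and by nothing else.

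Section 2 describes the model. Section 3 computes the information in a window and defines the gain. Section 4 states the results and exhibits estimators that approach the finite entries of the table. Section 5 proves the bounds. Two facts about finite Markov chains are left to the Appendix.

## 2 Stationary semi-Markov processes

### 2.1 Construction

On entering state \(i\), the process draws a sojourn time \(X\) and a next state \(J\) from the law
\[
P_i(X\le y,\ J=j)=Q_{ij}(y)=\theta_{ij}F_{ij}(y).
\]
Throughout, \(k\ge2\), the matrix \(\theta\) is irreducible with null diagonal, and each \(F_{ij}\) is absolutely continuous with finite mean. We write \(E_i\) for expectation under \(P_i\), and \(F_i(y):=P_i(X\le y)\).

The *diagram* of \(\theta\) is the directed graph of the pairs with \(\theta_{ij}>0\). We call \(\theta\) *cyclic* when every state has a single successor. This is automatic for \(k=2\), the alternating renewal process.

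The states visited are \(J_0,J_1,\dots\), the times spent in them are \(X_0,X_1,\dots\), and the jump times are \(S_m:=X_0+\dots+X_{m-1}\). Let \(\tau\) be the number of jumps in \((0,T]\). It has an exponential moment, because \(P(\tau>m)\le e^T(\max_iE_ie^{-X})^m\).

### 2.2 Stationarity

Let \(\pi\) be the stationary law of \(\theta\), and put \(\lambda_i:=\pi_i/\sum_j\pi_jE_jX\). The stationary version of the process is obtained by taking
\[
P(J_0=i,\ J_1=j,\ X_0\in dy)=\lambda_iP_i(X>y,\ J=j)\,dy \tag{1}
\]
(Pyke and Schaufele, 1966; Alvarez, 2005, Theorem 2.2). Under (1), entries into \(i\) have mean measure \(\lambda_i\,ds\), and jumps \(i\to j\) have mean measure \(\lambda_i\theta_{ij}\,ds\).

The *opening* \(O\) of a window is what it shows of the first sojourn. If \(X_0\le T\), then \(O=(J_0,J_1,X_0)\). Otherwise \(O\) records only that the window is spent in one state, which for state \(i\) has probability \(\lambda_iE_i(X-T)^+\).

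We compare two models. In the *stationary model*, (1) is imposed. In the *free model*, the law of \((J_0,J_1,X_0)\) is a separate unknown. In both, the data are generated under (1).

## 3 Information in a window

### 3.1 Scores

An *array* \(g=(g_1,\dots,g_k)\) consists of bounded measurable functions of \((X,J)\). A vector in \(\mathbb R^k\) is regarded as an array of constants. Put
\[
\|g\|^2:=\sum_i\lambda_iE_ig_i^2,\qquad \bar g_i:=g_i-E_ig_i .
\]
Let \(\mathcal H\) be the set of arrays with \(E_ih_i=0\) for all \(i\). Each \(h\in\mathcal H\) defines, for small \(|t|\), a kernel \(Q^t\) by \(dP_i^t=(1+th_i)\,dP_i\). The corresponding rates \(\lambda_i^t\) are smooth in \(t\).

Let \(h_i^y\) equal \(h_i\) on \(\{X\le y\}\) and \(E_i[h_i\mid X>y]\) on \(\{X>y\}\). This is the conditional expectation of \(h_i\) given the sojourn censored at \(y\). Hence \((h^x)^y=h^{x\wedge y}\), and \(E_i(h_i^y)^2\) is nondecreasing in \(y\).

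**Definition 3.1.** An array \(g\) is *balanced* if
\[
\sum_i\lambda_iE_i\big[g_i\,(\varphi_i-\varphi_J)\big]=0\quad\text{for all }\varphi\in\mathbb R^k. \tag{2}
\]

Thus \(g\) is a relative change in the flow of sojourns under which each state is still entered as often as it is left. With \(0/0:=0\), define
\[
D(g):=\sum_{i,j}\lambda_i\int_0^T\frac{\big(E_i[g_i;\,X>y,\,J=j]\big)^2}{P_i(X>y,\,J=j)}\,dy,\qquad
R(g):=\sum_i\lambda_i\frac{\big(E_i[g_i\,(X-T)^+]\big)^2}{E_i(X-T)^+}.
\]
The next lemma is the usual martingale decomposition of a score.

**Lemma 3.2.** *Let \(h\in\mathcal H\) and \(g^h_i:=h_i+\frac{d}{dt}\ln\lambda_i^t\big|_{t=0}\).*

*(i) The balanced arrays \(g\) with \(\bar g=h\) are exactly the arrays \(g^h+\text{constant}\).*

*(ii) The stationary window law under \(Q^t\) is differentiable in quadratic mean at \(t=0\). Its score is \(s_0+s_1\), where \(s_0\) is the score of \(O\) and \(E[s_1\mid O]=0\). Moreover,*
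\[
I_0(h):=Es_0^2=D(g^h)+R(g^h),\qquad I_1(h):=Es_1^2=\int_0^T\|h^y\|^2dy. \tag{3}
\]

*(iii) Every balanced \(g\) satisfies \(I_0(\bar g)\le D(g)+R(g)\).*

*Proof.* Constants are balanced because \(\lambda\theta=\lambda\). Differentiating \(\lambda^t\theta^t=\lambda^t\) shows that \(g^h\) is balanced. If \(g\) is balanced and \(\bar g=h\), then \(c:=g-g^h\) is a balanced vector. By (2), \((\lambda_ic_i)_i\) is invariant for \(\theta\), so \(c\) is constant. This proves (i).

The likelihood ratio is a product of \(\tau+1\) factors, whose logarithms have uniformly bounded first and second derivatives for small \(t\). Since \(\tau\) has an exponential moment, dominated convergence gives differentiability in quadratic mean.

By (1), \(s_0=E_i[g_i^h\mid X>y,J=j]\) when \(O=(i,j,y)\). For a window spent in \(i\), \(s_0=E_i[g_i^h(X-T)^+]/E_i(X-T)^+\). This gives \(I_0\). The other factors contribute
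\[
s_1=\sum_{m\ge1}1(S_m\le T)\,h_{J_m}^{T-S_m}(X_m,J_{m+1}).
\]
The \(m\)th term has mean zero given \((J_0,X_0,\dots,X_{m-1},J_m)\). So the terms are orthogonal to each other and to functions of \(O\). Adding their variances, and using the mean measure of the entries, gives \(I_1\).

Finally, if \(g=g^h+b\) with \(b\) constant, then \(D(g)+R(g)=E(s_0+b)^2\ge I_0(h)\). ∎

Monotonicity in \(y\) and the Cauchy–Schwarz inequality give, for \(0<x<T\),
\[
(T-x)\|h^x\|^2\le I_1(h)\le T\|h\|^2,\qquad D(g)\le T\|g\|^2 . \tag{4}
\]
Each quantity in (4) is a sum over the states \(i\), and the inequalities hold state by state.

### 3.2 Functionals and the gain

Fix \(0<x<T\), and recall that \(\rho=T/(T-x)\).

**Definition 3.3.** A real functional \(\psi\) has *horizon \(x\)* at \(Q\) if
\[
\dot\psi(h):=\frac{d}{dt}\psi(Q^t)\Big|_{t=0}=\sum_iE_i[\eta_ih_i]\quad\text{for all }h\in\mathcal H,
\]
where each \(\eta_i\in L^2(P_i)\) vanishes on \(\{X>x\}\), and \(\dot\psi\) is not identically zero. It *concerns the single state \(o\)* if \(\eta_i=0\) for all \(i\ne o\).

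Examples that concern one state are \(F_o(x)\), \(Q_{oj}(x)\) and the restricted mean \(E_o(X\wedge x)\). Differences and ratios of such quantities involve several states. Some restriction of this kind is needed, because the free model says nothing about how or when a sojourn longer than \(T\) ends.

The two information bounds are
\[
V_{\rm stat}:=\sup_h\frac{\dot\psi(h)^2}{I_0(h)+I_1(h)},\qquad V_{\rm free}:=\sup_h\frac{\dot\psi(h)^2}{I_1(h)},
\]
where \(h\) ranges over the elements of \(\mathcal H\) with \(\dot\psi(h)\neq0\). The second formula holds because scores for the initial law are functions of \(O\), and so are orthogonal to \(s_1\). By the convolution theorem (van der Vaart, 1998, Theorem 25.20), no regular estimator in either model has asymptotic variance below that model's bound.

Since \(\dot\psi(h)=\dot\psi(h^x)\), both bounds are finite and positive by (4). The *gain* is
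\[
G:=V_{\rm free}/V_{\rm stat}\ \ge 1 .
\]

By (3), \(I_1\) is the information in \(\lambda_iT\) sojourns from each state \(i\), censored at independent times uniform on \((0,T)\). So \(V_{\rm free}\) is the classical bound under random censoring. For \(\psi=F_i(x)\), it is the asymptotic variance of the product-limit estimator based on the sojourns that begin inside the windows (Gill, 1980).

## 4 Bounds on the gain

All functionals below have horizon \(x\).

**Theorem 4.1.** *If \(\theta\) is cyclic, then \(G\le1+\max_iF_i(x)\). If in addition \(\psi\) concerns the single state \(o\), then \(G\le1+F_o(x)\). For every \(k\ge2\), the supremum of \(G\) over cyclic kernels is 2, and it is approached with \(\psi=1-F_1(x)\).*

**Remark 4.2.** The proof of the upper bound does not use the null diagonal, and it applies unchanged to a stationary renewal process. There the product-limit estimator of \(F(x)\) has efficiency at least \(1/(1+F(x))\). This bounds the loss noted by Gill and Keiding (2010).

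**Remark 4.3.** Parametric models can behave in the opposite way. Take a two-state Markov chain whose rates both equal \(r\). The information about the log ratio of the rates is \(1/4\) in the initial state and \(rT/4\) in the rest of the window. The parametric gain is therefore unbounded as \(rT\to0\). At the same process, Theorem 4.1 gives \(G\le1+rT\to1\).

**Theorem 4.4.** *Let \(k\ge3\). If \(\psi\) concerns a single state, then*
\[
G\le1+(k-1)\frac{T}{T-x}.
\]
*For every \(k\ge3\) and \(0<x<T\), this constant is the least possible, already for \(\psi=1-F_1(x)\).*

For functionals of several states the embedded chain matters. For \(\varphi\in\mathbb R^k\) put
\[
d_i(\varphi):=\varphi_i-E_i\varphi_J,\qquad v_i(\varphi):=\operatorname{Var}_i(\varphi_J),\qquad
C(\theta):=\max_{\varphi\text{ nonconstant}}\frac{\sum_i\pi_iv_i(\varphi)}{\sum_i\pi_id_i(\varphi)^2}.
\]
The numerator is the asymptotic variance of averages of \(d(\varphi)\) along the embedded chain. Thus \(C(\theta)\) is the largest integrated autocorrelation time of that chain. It vanishes exactly when \(\theta\) is cyclic.

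**Theorem 4.5.** *Let \(G^*(\theta)\) be the supremum of \(G\) over all sojourn laws and all functionals of horizon \(x\), with \(\theta\) fixed. Then*
\[
G^*(\theta)\le1+\big(1+C(\theta)\big)\frac{T}{T-x}.
\]
*If \(\theta\) is not cyclic, then also*
\[
G^*(\theta)\ge1+\big(1+C(\theta)\big)\frac{x}{T-x}.
\]

**Corollary 4.6.** *(a) For \(k=3\), the supremum of \(G\) over all kernels and functionals is \(1+2\rho\).*

*(b) The gain is bounded over all kernels with a given diagram, and all functionals, if and only if every two directed cycles of the diagram share a state. In that case \(G\le1+2k^2\rho\).*

The diagrams in (b) are the intercyclic digraphs of McCuaig (1993). They include every system that only degrades until a repair returns it to one perfect state. For \(k\ge4\), the complete diagram is not among them.

### 4.1 Extremal processes

We prove here the sharpness claims of Theorems 4.1 and 4.4, with \(\psi=1-F_1(x)\). The estimators used are consistent at every kernel of the stationary model.

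In one window, define:

- \(M\), the number of entries into state 1;
- \(A\), the number of entries into 1 before time \(T-x\) that begin a sojourn longer than \(x\);
- \(B_j\), the number of jumps \(1\to j\) at times \(s\in(x,T]\) with \(W=1\) throughout \([s-x,s)\);
- \(N_{ij}\), the number of jumps \(i\to j\);
- \(U\), the sum of \(T/(T-y)\) over the completely observed sojourns in 1 that have length \(y\le x\) and lead to 2.

By Section 2.2, \(EM=T\lambda_1\), \(EA=(T-x)\lambda_1\psi\) and \(EU=T\lambda_1Q_{12}(x)\). Treating the first jump and the later jumps separately gives
\[
EB_j=\lambda_1E_1\big[(X\wedge T)-x+(T-X)^+;\ X>x,\ J=j\big]=(T-x)\lambda_1P_1(X>x,J=j).
\]
Consequently each of the variables
\[
Z_1:=N_{12}-U+\rho\sum_{j\ne2}B_j,\qquad Z_l:=Z_{l-1}+1(W(0)=l)-1(W(T)=l)\quad(2\le l\le k-1)
\]
has mean \(T\lambda_1\psi\). We use one of two choices:
\[
\text{(I)}\quad N:=A+\sum_jB_j,\quad L:=2(T-x);\qquad\qquad
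\text{(II)}\quad N:=A+\sum_{l=1}^{k-1}Z_l,\quad L:=T-x+(k-1)T .
\]
Choice (I) reads the window both forwards and backwards. Gill and Keiding (2010) trace this device to Palmer and Cox (see Palmer, 1948).

In both cases \(\psi=(T/L)\,EN/EM\) at every kernel. Replacing the means by sample averages gives a consistent, asymptotically normal estimator with influence function
\[
\zeta:=\frac1{\lambda_1}\Big(\frac NL-\psi\frac MT\Big).
\]
Both \(|N|\) and \(M\) are bounded by a multiple of \(\tau+1\), so we may differentiate the identity along \(Q^t\). This gives \(\dot\psi(h)=E[\zeta(s_0+s_1)]\), and hence \(V_{\rm stat}\le E\zeta^2\).

We now choose the kernel. Let \(0<\alpha<x\) and \(0<\varepsilon<1\). A *short* sojourn is uniform on \((\alpha,x)\), and a *long* one is uniform on \((2T,3T)\). A sojourn in state 1 is long with probability \(\varepsilon\) and short otherwise, so \(\psi=\varepsilon\). All other sojourns are long. State \(l\) leads to \(l+1\) for \(2\le l<k\), and state \(k\) leads to 1.

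For Theorem 4.1, let state 1 always lead to 2, and use (I). For Theorem 4.4, let a long sojourn in 1 lead to 2 and a short one lead to \(k\), and use (II). In the latter case \(U=0\) and \(B_j=0\) for \(j\ne2\), almost surely. Since \(Z_l-Z_{l-1}\) is the number of exits from \(l\) minus the number of entries, \(Z_l=N_{l,l+1}\).

In either case \(N\) counts distinct jumps, each of which begins a long sojourn and so is the last jump of its window. Hence \(N\in\{0,1\}\). Also \(M\in\{0,1\}\), since two entries into 1 are separated by a long sojourn. Dropping the nonpositive cross term,
\[
E\zeta^2\le\frac{\varepsilon}{\lambda_1L}+\frac{\varepsilon^2}{\lambda_1T}.
\]

Next take \(h_1=1(X>x)-\varepsilon\), and \(h_i=0\) for \(i\neq1\). Then \(\dot\psi(h)=\varepsilon(1-\varepsilon)\). As \(h^y=0\) for \(y<\alpha\), we have \(I_1(h)\le(T-\alpha)\lambda_1\varepsilon(1-\varepsilon)\). Therefore
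\[
G\ \ge\ \frac{V_{\rm free}}{E\zeta^2}\ \ge\ \frac{(1-\varepsilon)L}{(T-\alpha)(1+\varepsilon L/T)}. \tag{5}
\]
As \(\varepsilon\downarrow0\) and \(\alpha\uparrow x\), the right side tends to \(L/(T-x)\). This equals 2 in case (I) and \(1+(k-1)\rho\) in case (II). ∎

The example explains the constant. A rare long sojourn can be counted when it begins, with exposure \(T-x\). Under stationarity it can also be counted at each of the \(k-1\) jumps that must follow it, each with exposure \(T\).

### 4.2 Numerical illustration

Take four states, \(T=10\) and \(x=5\). By Theorem 4.4, no regular estimator of \(F_1(5)\) improves on the asymptotic variance of the product-limit estimator by a factor greater than 7, whatever the kernel. With \(\varepsilon=0.01\) and \(\alpha=4.99\), inequality (5) shows that estimator (II) improves on it by a factor above 6.68.

## 5 Proofs of the bounds

Given a perturbation that is hard to detect in the free model, we construct a balanced one that moves \(\psi\) equally and is not much easier to detect. The first step shows that windows without a jump can be disregarded.

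**Lemma 5.1.** *Let \(\mathcal H_\psi\) be the set of \(h\in\mathcal H\) with \(h=h^x\). If \(\psi\) concerns the single state \(o\), require also that \(h_i=0\) for \(i\ne o\). Suppose that for a constant \(K\) and each \(h\in\mathcal H_\psi\) there is a balanced \(g\) with*
\[
\dot\psi(\bar g)=\dot\psi(h),\qquad I_1(\bar g)+D(g)\le K\,I_1(h).
\]
*Then \(G\le K\).*

*Proof.* Replacing \(h\) by \(h^x\), and deleting the components on which \(\dot\psi\) does not depend, preserves \(\dot\psi(h)\) and does not increase \(I_1(h)\). So \(V_{\rm free}\) is a supremum over \(\mathcal H_\psi\).

Take such an \(h\) and the corresponding \(g\). For each \(i\) with \(P_i(X>T)>0\), choose \(j\) with \(P_i(X>T,J=j)>0\). Let \(m\) be a median of \(X\) given this event, and put
\[
u_i:=\operatorname{sign}(X-m)\,1(X>T,\,J=j).
\]
By absolute continuity, \(E_i[u_i;X>y,J=j']=0\) for all \(y\le T\) and all \(j'\). On the other hand,
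\[
E_i[u_i(X-T)^+]=E_i[\,|X-m|;\,X>T,\,J=j]>0 .
\]
We can therefore add a multiple of \(u_i\) to each such \(g_i\) so that \(R(g)=0\). This does not affect (2), \(D(g)\), \(I_1(\bar g)\) or \(\dot\psi(\bar g)\).

Lemma 3.2(iii) now gives \(I_0(\bar g)+I_1(\bar g)\le KI_1(h)\). Taking the supremum over \(h\) yields \(V_{\rm stat}\ge V_{\rm free}/K\). ∎

### 5.1 Proof of Theorem 4.1

When \(\theta\) is cyclic, \(J\) is constant under each \(P_i\). So every \(h\in\mathcal H_\psi\) is balanced, and we take \(g=h\). Since \(E_i[h_i;X>y]=\operatorname{Cov}_i(h_i^y,1(X>y))\), we have for \(y\le x\)
\[
\frac{(E_i[h_i;X>y])^2}{P_i(X>y)}\le F_i(y)\,E_i(h_i^y)^2\le F_i(x)\,E_i(h_i^y)^2 .
\]
The function \(h_i\) is constant on \(\{X>x\}\). Hence on \(y\ge x\) the first expression is nonincreasing and the last is constant, so the first is at most the last for all \(y\).

Integrating over \((0,T)\), the contribution of state \(i\) to \(D(h)\) is at most \(F_i(x)\) times its contribution to \(I_1(h)\). Lemma 5.1 gives both upper bounds. ∎

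### 5.2 Proof of Theorem 4.4

A perturbation in state \(o\) upsets the balance, which must be restored through the other states. The following inequality, proved in Appendix A, controls the cost.

**Proposition 5.2.** *Let \(k\ge3\), and let \(\theta\) be irreducible with null diagonal. For every state \(o\) and every \(\varphi\in\mathbb R^k\),*
\[
\pi_o\,v_o(\varphi)\le(k-2)\sum_{l\ne o}\pi_l\Big[d_l(\varphi)^2+\tfrac12v_l(\varphi)\Big]. \tag{6}
\]

Since \(\lambda\) is proportional to \(\pi\), (6) also holds with \(\lambda\) in place of \(\pi\). We use it through the duality between flows and potentials, as in Thomson's principle (e.g., Doyle and Snell, 1984).

Let \(h\in\mathcal H_\psi\). Define
\[
\beta(\varphi):=\lambda_oE_o[h_o\varphi_J],\qquad
\mathcal E(\varphi,\varphi'):=\sum_{l\ne o}\lambda_l\Big[d_l(\varphi)d_l(\varphi')+\tfrac12\operatorname{Cov}_l(\varphi_J,\varphi'_J)\Big].
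\]
If \(\mathcal E(\varphi,\varphi)=0\), then \(\varphi_j=\varphi_l\) whenever \(l\ne o\) and \(\theta_{lj}>0\). Following a path to \(o\) shows that \(\varphi\) is constant. So \(\mathcal E\) is an inner product modulo constants. As \(\beta\) vanishes on constants, there is a \(\varphi^*\) with \(\mathcal E(\varphi^*,\cdot)=\beta\).

Write \(\mathcal E^*:=\mathcal E(\varphi^*,\varphi^*)\). By Cauchy–Schwarz and (6),
\[
(\mathcal E^*)^2=\beta(\varphi^*)^2\le\|h\|^2\lambda_ov_o(\varphi^*)\le(k-2)\|h\|^2\,\mathcal E^* .
\]
Thus \(\mathcal E^*\le(k-2)\|h\|^2\). Now put
\[
g_o:=h_o,\qquad g_l:=d_l(\varphi^*)-\tfrac12\big(\varphi^*_J-E_l\varphi^*_J\big)\quad(l\ne o).
\]
In (2), state \(o\) contributes \(-\beta(\varphi)\), and the other states contribute \(\mathcal E(\varphi^*,\varphi)\). So \(g\) is balanced. Also \(\dot\psi(\bar g)=\dot\psi(h)\), because \(\psi\) concerns only \(o\).

For \(l\ne o\) we have
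\[
E_l\bar g_l^2=\tfrac14v_l(\varphi^*),\qquad E_lg_l^2=d_l(\varphi^*)^2+\tfrac14v_l(\varphi^*).
\]
By (4), these states together contribute at most \(T\mathcal E^*\) to \(I_1(\bar g)+D(g)\). State \(o\) contributes at most \(I_1(h)+T\|h\|^2\). Using (4) once more, with \(h=h^x\),
\[
I_1(\bar g)+D(g)\le I_1(h)+(k-1)T\|h\|^2\le\big[1+(k-1)\rho\big]I_1(h).
\]
Lemma 5.1 completes the proof. ∎

### 5.3 Proof of Theorem 4.5

Write \(C=C(\theta)\). For \(h\in\mathcal H\) and \(c\in\mathbb R^k\), condition (2) for \(g=h+c\) reads
\[
\sum_i\lambda_ic_i\,d_i(\varphi)=\sum_i\lambda_iE_i[h_i\varphi_J]\quad\text{for all }\varphi. \tag{7}
\]
This is a form of the perturbation formula for stationary laws (Schweitzer, 1968).

*Upper bound.* Let \(h\in\mathcal H_\psi\). By Lemma 3.2(i), there is a balanced \(g=h+c\) with \(\sum_i\lambda_ic_i=0\). By irreducibility, \(c=d(\varphi)\) for some \(\varphi\). Then (7) gives
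\[
\|c\|^2\le\|h\|\Big(\sum_i\lambda_iv_i(\varphi)\Big)^{1/2}\le C^{1/2}\|h\|\,\|c\|.
\]
Hence \(\|g\|^2\le(1+C)\|h\|^2\), and \(D(g)\le(1+C)\rho\,I_1(h)\) by (4). Apply Lemma 5.1.

*Lower bound.* Let every \(F_{ij}\) be uniform on \((\alpha,x)\), where \(0<\alpha<x\). Let \(\varphi\) attain \(C>0\), and put \(\sigma^2:=\sum_i\lambda_iv_i(\varphi)\), so that \(\|d(\varphi)\|^2=\sigma^2/C\). With the weights \(\lambda_i\) held at their present values, define
\[
\psi(Q'):=\sum_{i,j}\lambda_i\varphi_jQ'_{ij}(x).
\]
Then \(\dot\psi(h)\) is the right side of (7).

The choice \(h_i=\varphi_J-E_i\varphi_J\) has \(\dot\psi(h)=\sigma^2\) and \(I_1(h)\le(T-\alpha)\sigma^2\). So \(V_{\rm free}\ge\sigma^2/(T-\alpha)\).

For an arbitrary \(h\in\mathcal H\), put \(\tilde h_i:=E_i[h_i\mid J]\) and write \(g^h=h+c\). Cauchy–Schwarz, applied to each side of (7), gives
\[
\|\tilde h\|^2\ge\dot\psi(h)^2/\sigma^2,\qquad\|c\|^2\ge C\,\dot\psi(h)^2/\sigma^2 .
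\]
Keeping only \(y<\alpha\) in \(D(g^h)\) shows that \(I_0(h)\ge\alpha(\|\tilde h\|^2+\|c\|^2)\). Since \(h=h^x\) almost surely, (4) gives \(I_1(h)\ge(T-x)\|\tilde h\|^2\). It follows that
\[
V_{\rm stat}\le\frac{\sigma^2}{T-x+\alpha(1+C)},\qquad G\ge\frac{T-x+\alpha(1+C)}{T-\alpha}.
\]
Let \(\alpha\uparrow x\). ∎

Corollary 4.6 follows from Theorems 4.4 and 4.5 together with Proposition B.1.

Two limits of scope should be kept in mind. First, the upper bounds use the freedom of the sojourn laws, including their tails beyond \(T\). Remark 4.3 shows that they do not extend to parametric families. Second, \(G\) compares information bounds, and we have not constructed an estimator that attains \(V_{\rm stat}\) at every kernel. The upper bounds apply to all regular estimators regardless, and the finite suprema are approached by the estimators of Section 4.1.

# Appendix

## A An inequality for chains without self-transitions

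Put
\[
w(a,y):=ay-\tfrac12a^2+\tfrac12y^2=y^2-\tfrac12(y-a)^2 .
\]
For \(Y=\varphi_l-\varphi_J\) and any real \(a\),
\[
d_l(\varphi)^2+\tfrac12v_l(\varphi)=\tfrac12(E_lY)^2+\tfrac12E_lY^2\ge E_l\,w(a,Y). \tag{8}
\]
We construct a potential whose decrease along any jump is at most \(w\).

### A.1 The potential

**Lemma A.1.** *Let \(r\ge1\) and \(0=z_0\le z_1\le\dots\le z_r\). There are \(a_1,\dots,a_r\ge0\) and \(0=\Phi_0\le\Phi_1\le\dots\le\Phi_r\) such that \(\Phi_l\ge z_l^2/r\) for all \(l\), and*
\[
\Phi_l-\Phi_m\le w(a_l,z_l-z_m)\qquad(1\le l\le r,\ \ 0\le m\le r,\ \ m\ne l). \tag{9}
\]

*Proof.* Let \(y_l:=z_l-z_{l-1}\). Starting from \(b_{r+1}:=\infty\), define for \(l=r,\dots,1\)
\[
a_l:=\min(y_l,b_{l+1}),\qquad b_l:=\tfrac12(a_l+y_l).
\]
Then \(0\le a_l\le b_l\le y_l\), and \(a_l\le b_{l+1}\le y_{l+1}\) for \(l<r\). Put \(\Phi_l:=\sum_{s\le l}w(a_s,y_s)\). The terms are nonnegative.

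*Inequality (9) for \(m<l\).* With \(\Delta:=\sum_{m<s<l}y_s\),
\[
w(a_l,y_l+\Delta)-w(a_l,y_l)=(a_l+y_l)\Delta+\tfrac12\Delta^2\ge\sum_{m<s<l}\big(y_sy_{s+1}+\tfrac12y_s^2\big)\ge\sum_{m<s<l}w(a_s,y_s).
\]
The last step uses \(a_s\le y_{s+1}\). This is (9).

*Inequality (9) for \(m>l\).* Write \(a,b,y\) for \(a_{l+1},b_{l+1},y_{l+1}\). Let \(\Delta:=z_m-z_l\), so that \(\Delta\ge y\ge b\ge a_l\). The quantity
\[
-w(a_l,-\Delta)=a_l\Delta+\tfrac12a_l^2-\tfrac12\Delta^2
\]
is nonincreasing in \(\Delta\ge a_l\) and nondecreasing in \(a_l\ge0\). Hence
\[
-w(a_l,-\Delta)\le by+\tfrac12b^2-\tfrac12y^2=w(a,y)-\tfrac18(y-a)(3y+5a)\le\Phi_{l+1}-\Phi_l\le\Phi_m-\Phi_l .
\]

*The lower bound on \(\Phi\).* Fix \(t\ge0\) and put \(p_l:=[(t-b_l)^+]^2\), so that \(p_l\le t^2\) and \(p_{r+1}=0\). We claim that
\[
e_l:=w(a_l,y_l)-2ty_l+t^2=(y_l-t)^2-\tfrac12(y_l-a_l)^2\ge p_l-p_{l+1}.
\]
There are three cases.

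1. If \(a_l=y_l\), then \(e_l=(b_l-t)^2\ge p_l\).
2. If \(a_l=b_{l+1}\le t\), then \(e_l=2(b_l-t)^2-(a_l-t)^2\ge p_l-p_{l+1}\).
3. If \(a_l=b_{l+1}>t\), then \(p_l=0\). Also \(e_l\ge0\), because \(y_l-t\ge y_l-a_l\ge0\).

Summing over \(l\le j\) gives \(\Phi_j\ge2tz_j-jt^2-p_{j+1}\). Both when \(j<r\) and when \(j=r\), this is at least \(2tz_j-rt^2\). Take \(t=z_j/r\). ∎

### A.2 Proof of Proposition 5.2

Let \(\xi\) be the point of \([\min_{l\ne o}\varphi_l,\ \max_{l\ne o}\varphi_l]\) nearest to \(\varphi_o\). Put
\[
\mathcal K_+:=\{l\ne o:\varphi_l>\xi\},\qquad\mathcal K_-:=\{l\ne o:\varphi_l<\xi\}.
\]
Each set has at most \(k-2\) elements. If \(\mathcal K_+\) is nonempty then \(\varphi_o\le\xi\), and if \(\mathcal K_-\) is nonempty then \(\varphi_o\ge\xi\).

In each nonempty set, order the numbers \(|\varphi_l-\xi|\) and apply Lemma A.1 to them. Put \(\Phi_l:=0\) on all remaining states, including \(o\). Then \(\Phi\ge0\), and
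\[
\Phi_l\ge(\varphi_l-\xi)^2/(k-2)\qquad(l\ne o). \tag{10}
\]

Let \(l\in\mathcal K_+\). We check that \(w(a_l,\varphi_l-\varphi_m)\ge\Phi_l-\Phi_m\) for every state \(m\ne l\). For \(m\in\mathcal K_+\) this is (9). Otherwise \(\varphi_m\le\xi\), and since \(w(a_l,\cdot)\) increases on \([0,\infty)\),
\[
w(a_l,\varphi_l-\varphi_m)\ge w(a_l,\varphi_l-\xi)\ge\Phi_l\ge\Phi_l-\Phi_m .
\]
Because \(\theta_{ll}=0\), inequality (8) now gives
\[
d_l(\varphi)^2+\tfrac12v_l(\varphi)\ge\Phi_l-E_l\Phi_J. \tag{11}
\]
Replacing \(\varphi\) by \(-\varphi\) proves (11) on \(\mathcal K_-\). On the remaining states it holds because \(\Phi_l=0\).

Multiply (11) by \(\pi_l\) and sum over \(l\ne o\). Since \(\pi\theta=\pi\) and \(\Phi_o=0\), the right side becomes \(\pi_oE_o\Phi_J\). By (10) and \(\theta_{oo}=0\),
\[
E_o\Phi_J\ge\frac{E_o(\varphi_J-\xi)^2}{k-2}\ge\frac{v_o(\varphi)}{k-2}.
\]
This proves (6). ∎

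The constant \(k-2\) cannot be lowered. For the second chain of Section 4.1, take \(o=1\), \(\varphi_1=0\), and \(\varphi_l=k-l\) for \(l\ge2\). The ratio of the left side of (6) to the right side is then \(1-\varepsilon\).

## B The constant \(C(\theta)\)

**Proposition B.1.** *(a) If \(k=3\), then \(C(\theta)\le1\).*

*(b) If every two directed cycles of the diagram share a state, then \(1+C(\theta)\le2k^2\).*

*(c) If a diagram has two directed cycles with no common state, then \(C\) is unbounded over the matrices with that diagram.*

*Proof.* Inner products and norms in this proof are those of \(L^2(\pi)\), and \(d=d(\varphi)\). We have
\[
\sum_i\pi_i\big[v_i(\varphi)+d_i^2\big]=\sum_{i,j}\pi_i\theta_{ij}(\varphi_i-\varphi_j)^2=2\langle\varphi,d\rangle. \tag{12}
\]
Suppose that \(\operatorname{Var}_\pi\varphi\le\kappa\langle\varphi,d\rangle\) for all \(\varphi\). As \(d\) has mean zero,
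\[
\langle\varphi,d\rangle^2\le\operatorname{Var}_\pi(\varphi)\,\|d\|^2\le\kappa\langle\varphi,d\rangle\|d\|^2 .
\]
By (12), this implies \(1+C(\theta)\le2\kappa\).

(a) The average of \(\theta\) and its adjoint is stochastic and self-adjoint, and has trace zero. Its two eigenvalues other than 1 are at least \(-1\) and sum to \(-1\), so both are nonpositive. Hence \(\langle\varphi,\theta\varphi\rangle\le0\) for centered \(\varphi\), and we may take \(\kappa=1\).

(b) We use a path argument in the manner of Diaconis and Stroock (1991). Decompose the circulation \(\pi_i\theta_{ij}\) into simple directed cycles \(\gamma\) with weights \(\omega_\gamma\ge0\). Then \(\pi_i=\sum_{\gamma\ni i}\omega_\gamma\) and \(\sum_\gamma\omega_\gamma|\gamma|=1\). Let \(e_\gamma\) be the sum of \((\varphi_i-\varphi_j)^2\) over the arcs of \(\gamma\). By (12), \(\sum_\gamma\omega_\gamma e_\gamma=2\langle\varphi,d\rangle\).

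If \(l\) and \(m\) lie on \(\gamma\), Cauchy–Schwarz along the two paths between them gives \((\varphi_l-\varphi_m)^2\le ke_\gamma/4\). If \(l\in\gamma\) and \(m\in\gamma'\), passing through a common state gives \((\varphi_l-\varphi_m)^2\le k(e_\gamma+e_{\gamma'})/2\). Therefore
\[
\operatorname{Var}_\pi\varphi=\frac12\sum_{l,m}\pi_l\pi_m(\varphi_l-\varphi_m)^2
\le\frac k4\sum_{\gamma,\gamma'}\omega_\gamma\omega_{\gamma'}|\gamma||\gamma'|(e_\gamma+e_{\gamma'})
=\frac k2\sum_\gamma\omega_\gamma|\gamma|e_\gamma\le k^2\langle\varphi,d\rangle .
\]
So we may take \(\kappa=k^2\).

(c) Let \(\gamma,\gamma'\) be disjoint simple cycles. By irreducibility there is a circulation \(f^0\) that is positive exactly on the arcs of the diagram. Let \(f\) be \(\varepsilon f^0\) plus a unit flow around each of \(\gamma\) and \(\gamma'\). Put \(f_i:=\sum_jf_{ij}\) and \(\theta_{ij}:=f_{ij}/f_i\), so that \(\pi_i\) is proportional to \(f_i\).

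Let \(\varphi_i\) be the probability that the chain started at \(i\) hits \(\gamma\) before \(\gamma'\). It does not depend on \(\varepsilon\), because the rows of \(\theta\) outside the two cycles do not. We have \(d_i=0\) outside the cycles and \(d_i=O(\varepsilon)\) on them. Thus \(\sum_if_id_i^2=O(\varepsilon^2)\), whereas
\[
\sum_{i,j}f_{ij}(\varphi_i-\varphi_j)^2=\varepsilon\sum_{i,j}f^0_{ij}(\varphi_i-\varphi_j)^2
\]
is a fixed positive multiple of \(\varepsilon\). By (12), \(C(\theta)\to\infty\) as \(\varepsilon\downarrow0\). ∎
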